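\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Patrolling Strategies for Arbitrary Target Sets\\ on Trees and Networks of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the zero-sum patrolling game on a network when only a prescribed set of targets can be attacked. We solve it for every target set, provided the attack duration is at most the girth of the network. In particular, we solve it for every attack duration on trees. The value is determined by packing nested {\em moats} around the targets, and such packings yield $\varepsilon$-optimal attacks. On a tree, it is optimal for the Patroller to cover the targets with suitable subtrees, pick one at random and use the $E$-patrolling strategy on it. Taking the targets to be the nodes, we solve the discrete patrolling game of Alpern, Morton and Papadaki, with unbounded time horizon, on all trees and on all graphs whose girth is at least the attack duration. For these graphs the value can be computed in polynomial time. For attacks longer than the girth our formula can fail, but it remains correct within a factor of two.
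\end{abstract}

\section{Introduction}

\cite{AMP} introduced a game in which an Attacker needs $m$ consecutive periods at a node of a graph, and a Patroller walks on the graph hoping to interrupt him. \cite{pipeline} introduced a continuous version, in which an attack of duration $\alpha$ may take place at any point of a network. The continuous game has turned out to be the more tractable one. \cite{ABLP} solved it on networks without leaves when $\alpha$ is at most the girth, and \cite{BL} solved it on all trees by showing that the {\em $E$-patrolling strategy} is optimal. The original game already has an intricate solution on the line \citep{border}. To our knowledge, it has been solved on trees only for special shapes, such as lines and stars, or for $m\le 2$ \citep{ALP}.

Both games are instances of one problem, in which the Patroller moves on a network and the Attacker is confined to a given set of {\em targets}. These could be the stations of a railway, or the exposed stretches of a pipeline. In this paper we solve this problem for every target set, whenever $\alpha$ is at most the girth (Theorem~\ref{thm:main}). On trees the value has a combinatorial formula, valid for all $\alpha$ (Theorem~\ref{thm:tree}). As a consequence we solve the discrete game, with unbounded horizon, on all trees and all graphs of girth at least $m$ (Theorem~\ref{thm:discrete}).

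The new difficulty is that the Patroller may abandon arcs, or use some more often than others, so the value can no longer be read off from the shape of the network. Our key idea is that the Attacker should use a tree attack like that of \cite{BL}, but on an auxiliary tree of his own design, which records a nested family of moats around the targets. The best design solves a linear program. The dual of this program prescribes how often each arc is used, and the main work is to show that these frequencies can be turned into a patrol with no loss.

Discrete patrolling models with more general features have been treated by \cite{Lin} and \cite{McGrath}, using linear programs of exponential size and heuristics. There is also related work on deterministic teams of robots that minimize the time between visits. In that setting \cite{Collins} consider a boundary of which only some segments matter, and \cite{Chen} show that to monitor all nodes of a tree it is optimal to split it into subtrees. Their objective and methods differ from ours. We borrow moats from combinatorial optimization, where they give lower bounds for matching, tour and forest problems \citep{JP,GW}.

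Section~\ref{sec:background} defines the game and states the main theorems. Section~\ref{sec:attack} constructs the Attacker's strategy and Section~\ref{sec:patrol} constructs the Patroller's. Section~\ref{sec:proof} completes the proofs and examines attacks longer than the girth. Section~\ref{sec:discrete} treats the discrete game, and Section~\ref{sec:conclusion} lists some open questions.

For trees, the practical message is that no new kind of patrol is needed. Whatever the targets are, the Patroller only has to decide where to cut the tree.

\section{Background and Definitions}\label{sec:background}

A network $Q$ is a finite connected multigraph whose arcs are intervals of positive length. We write $\lambda$ for length and $d$ for shortest path distance. Points that are not nodes are {\em regular}. We may subdivide arcs freely, so we assume there are no loops. The {\em girth} $g$ is the least length of a circuit, with $g=\infty$ for a tree. A single point counts as a tree.

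Fix a non-empty {\em target set} $R\subseteq Q$ and an attack duration $\alpha>0$. Throughout, we write
\[
r=\alpha/2 \qquad\text{and}\qquad a^+=\max\{a,0\}.
\]
The Patroller chooses a path $S:[0,\infty)\to Q$ of speed at most $1$, and the Attacker chooses $x\in R$ and $t\ge0$. The payoff to the maximizing Patroller is $1$ if $x\in S([t,t+\alpha])$ and $0$ otherwise. A {\em randomized periodic patrol} repeats a closed path forever, starting at a uniformly random phase.

Let $C$ be a network. If deleting a regular point $p$ disconnects $C$, we call the two components of $C-\{p\}$ the {\em sides} of $p$. A side or a subtree is {\em small} if its length is less than $r$.

\begin{definition}
The {\em extremity set} $E(C)$ consists of the regular points of $C$ that have a small side. The {\em cost} of $C$ is
\[
c(C)=\max\{\alpha,\ \lambda(C)+\lambda(E(C))\}.
\]
\end{definition}

For trees this is the extremity set of \cite{ABLP}. The theorem of \cite{BL} says that if $Q$ is a tree and $R=Q$, then the value is $\alpha/c(Q)$. For other target sets we need a new quantity. We say that a set {\em separates} two points if it contains exactly one of them.

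\begin{definition}
A {\em moat system} is a finite non-empty family $\mathcal M$ of finite non-empty subsets of $R$, any two of which are nested or disjoint, together with {\em widths} $w_A>0$ for $A\in\mathcal M$, such that
\begin{enumerate}
\item[(M1)] for all $u,v\in\bigcup\mathcal M$, the sets separating $u$ and $v$ have total width at most $d(u,v)$;
\item[(M2)] $\sum_{B\in\mathcal M,\,B\subseteq A}w_B\le r$ for all $A\in\mathcal M$.
\end{enumerate}
Its {\em weight} is $2\sum_A w_A$. The supremum of the weights of all moat systems is denoted $L=L(Q,R,\alpha)$.
\end{definition}

One may picture each set $A$ as surrounded by a moat of width $w_A$, with no two moats overlapping.

\begin{theorem}\label{thm:main}
Suppose $\alpha\le g$. For every target set $R$, the value of the game is $\alpha/L$. The Patroller has an optimal strategy, and for every $\varepsilon>0$ some moat attack strategy (Definition~\ref{def:attack}) is $\varepsilon$-optimal. If $R$ is finite, then $L$ is attained, it is the optimum of the linear program (\ref{lp0})--(\ref{lp2}), and a finite mixture of randomized periodic patrols is optimal.
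\end{theorem}

\begin{theorem}\label{thm:tree}
Let $Q$ be a tree. For every target set $R$ and every $\alpha>0$,
\[
L=\min\sum_{i}c(C_i),
\]
where the minimum is over finite families of closed subtrees $C_i$ covering $R$. Given a minimizing family, it is optimal to choose $C_i$ with probability $c(C_i)/L$ and use the $E$-patrolling strategy on it.
\end{theorem}

As an example, take the tree with five unit arcs in which two adjacent nodes each carry two leaves, and let the six nodes be the targets. For $\alpha=4$ the whole tree has cost $9$, but deleting the central arc leaves two subtrees of cost $4$ each. Moats of width $1$ around the four leaves have weight $8$, so the deletion is optimal. For $\alpha=5$ the whole tree has cost $10$. This is matched by adding a moat of width $1/2$ around each pair of sibling leaves.

\section{The Moat Attack Strategy}\label{sec:attack}

Nothing in this section requires an assumption on the girth.

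\subsection{A Bound for Rooted Trees}

Let $M$ be a tree with root $O$ and length $W>0$. Its {\em Equal Branch Density} (EBD) distribution \citep{Gal} is the probability measure $h$ on the leaves other than $O$ under which the branches above any node have probabilities proportional to their lengths.

Part (i) of the next lemma is a known property of this distribution \citep[see][]{AL}, and part (ii) is a truncated form of Gal's bound on the expected search time. Part (iii) is the estimate behind the theorem of \cite{BL}. We give a self-contained proof, which allows for repeated visits to leaves.

\begin{lemma}\label{lem:EBD}
Let $S:[0,\delta]\to M$ be a piecewise linear path of speed at most $1$ from $O$ to $O$, and set $S(t)=O$ at all other times. Then
\begin{enumerate}
\item[(i)] $h(S([0,\delta]))\le \delta/(2W)$;
\item[(ii)] $\int_0^\theta h(S([0,t]))\,dt\le\int_0^\theta\min\{1,t/(2W)\}\,dt$ for all $\theta\ge0$;
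\item[(iii)] if every branch at $O$ has length at most $r$, then $\int_{-\infty}^{\infty}h(S([t,t+\alpha]))\,dt\le\alpha\delta/(2W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of arcs.

First suppose there are at least two branches at $O$, with lengths $W_j$ and EBD distributions $h_j$. Then $h=\sum_j(W_j/W)h_j$, and (i) and (iii) follow by adding the bounds for the separate excursions from $O$. For (ii), let $S_j$ be the concatenation of the excursions into branch $j$, let $a_j(t)$ be the time spent on them up to time $t$, and put $f_j(a)=2W_jh_j(S_j([0,a]))-a$. Then
\[
2Wh(S([0,t]))-t\le\sum_j f_j(a_j(t)).
\]
By (i) for branch $j$, the $j$th term is non-positive whenever $S$ is not on an excursion into that branch. Its integral over the remaining times in $[0,\theta]$ is $\int_0^{a_j(\theta)}f_j(a)\,da$, which is non-positive by (ii) for branch $j$. This proves (ii) for $\theta\le 2W$, and it extends to larger $\theta$ because $h\le1$.

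Now suppose there is just one arc at $O$, with length $w$ and other end $O'$. Let $M'$ be the tree above $O'$ and put $W'=W-w$. We allow $W'=0$, which is the base case. We may assume $S$ reaches $O'$. Restricting $S$ to $[w,\delta-w]$ and collapsing the arc $OO'$ gives a closed path in $M'$ of duration $\delta-2w$ with the same visits to leaves.

Let $U'$ be uniform on $[w,2W-w]$ and $U$ uniform on $[0,2W]$. The left side of (ii) is at most $\mathbb E(\theta-U')^+$, by induction if $W'>0$ and directly if $W'=0$. By convexity this is at most $\mathbb E(\theta-U)^+$, which is the right side of (ii).

If $\delta<2W$, then $W'>0$ and $(\delta-2w)/(2W')\le\delta/(2W)$, so (i) and (iii) follow by induction. If $\delta\ge2W$, then (i) is trivial. In (iii) we have $\alpha\ge2W$, and the integrand vanishes outside $[-\alpha,\delta]$. By (ii), applied to $S$ and to its reversal, the first $2W$ and the last $2W$ time units of this interval each contribute at most $W$. So the integral is at most $\alpha+\delta-2W$. This is at most $\alpha\delta/(2W)$, since $(\alpha-2W)(\delta-2W)\ge0$.
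\end{proof}

\subsection{Attacking a Moat System}

The {\em moat tree} of a moat system $\mathcal M$ has a root $O$ and one node for each $A\in\mathcal M$. An arc of length $w_A$ joins $A$ to the smallest member of $\mathcal M$ strictly containing it, or to $O$ if there is none. The leaves other than $O$ are the minimal members of $\mathcal M$. By (M2), every branch at $O$ has length at most $r$.

\begin{definition}[moat attack strategy]\label{def:attack}
Let $h$ be the EBD distribution of the moat tree, and fix a target $u_A\in A$ for each minimal $A\in\mathcal M$. The {\em moat attack strategy} with parameter $T>0$ attacks $u_A$ with probability $h(A)$, starting at an independent uniformly random time in $[0,T]$.
\end{definition}

\begin{proposition}\label{prop:attack}
If the moat system has weight $2W$, then no patrol intercepts the moat attack strategy with probability greater than $(1+2\alpha/T)\,\alpha/(2W)$.
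\end{proposition}

\begin{proof}
The distance between leaves $A$ and $B$ of the moat tree is the total width of the sets separating $u_A$ and $u_B$. By (M1), this is at most $d(u_A,u_B)$. During $[0,T+\alpha]$, a patrol on $Q$ passes from one of the points $u_A$ to another only finitely often. So there is a piecewise linear path of speed at most $1$ in the moat tree that is at $A$ whenever the patrol is at $u_A$ during this interval. Every point of the moat tree is within distance $r$ of $O$, so this path extends to a path from $O$ to $O$ of duration at most $T+2\alpha$. Apply Lemma~\ref{lem:EBD}(iii) and divide by $T$.
\end{proof}

\section{Patrol Plans and Unfoldings}\label{sec:patrol}

In this section $\alpha\le g$ and $R$ is finite. We subdivide $Q$ so that all targets are nodes. Subtrees of $Q$ are understood to consist of nodes and whole arcs.

\subsection{From Moats to Patrol Plans}

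Let $\mathcal Z$ be the family of small subtrees that either are a single target or have targets at all their leaves. For a subtree $F$, let $\partial F$ be the set of arcs not in $F$ that have an end in $F$.

\begin{definition}
A {\em patrol plan} consists of numbers $y_e\ge0$ for the arcs $e$ and $z_Z\ge0$ for $Z\in\mathcal Z$ such that
\begin{enumerate}
\item[(P1)] $\sum_{e\in\partial F}y_e+\sum_{Z\subseteq F}z_Z\ge2$ for every small subtree $F$ containing a target;
\item[(P2)] at a node that is not a target, the value $y_e$ of each incident arc is at most the sum of the values of the other incident arcs.
\end{enumerate}
Its {\em cost} is $\sum_e\lambda(e)y_e+\sum_Z(r-\lambda(Z))z_Z$. The least cost of a patrol plan is denoted $L_*$.
\end{definition}

Informally, $y_e$ is the frequency with which $e$ is traversed. Condition (P1) says that the Patroller must either enter and leave $F$ often enough, or pay for lingering inside it. The constraints have integer coefficients, so some plan of cost $L_*$ has rational entries.

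\begin{lemma}\label{lem:dual}
There is a moat system of weight at least $L_*$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the family of non-empty sets of targets that are contained in a member of $\mathcal Z$. Consider the following linear program in variables $w_A\ge0$, $A\in\mathcal A$:
\begin{align}
\text{maximize}\quad&2\sum_A w_A\label{lp0}\\
\text{subject to}\quad&\sum_{A\text{ separates }u,v}w_A\le d(u,v)\qquad(u,v\in R),\label{lp1}\\
&\sum_{A\cap Z\ne\emptyset}w_A\le r\qquad(Z\in\mathcal Z).\label{lp2}
\end{align}
Its feasible region is compact and non-empty. Let $L^*$ be the optimum, and choose an optimal solution minimizing $\sum_A|A|w_A$.

We apply the standard uncrossing argument. Suppose two sets $A,B$ of positive width are neither nested nor disjoint. Move a small amount of width from $A$ to $A-B$, and the same amount from $B$ to $B-A$. Any pair of targets is separated by no more of the new sets than of the old ones, so (\ref{lp1}) still holds. So does (\ref{lp2}), since the sets have shrunk. This contradicts the choice of $w$. Hence the sets of positive width form a moat system of weight $L^*$, where (M2) follows from (\ref{lp2}) with $Z\supseteq A$.

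By duality, there are $x_{uv}\ge0$ and $z_Z\ge0$ with $\sum d(u,v)x_{uv}+r\sum z_Z=L^*$ and
\begin{equation}\label{eq:dual}
\sum_{\{u,v\}\text{ separated by }A}x_{uv}+\sum_{Z\cap A\neq\emptyset}z_Z\ge2\qquad(A\in\mathcal A).
\end{equation}
Give weight $x_{uv}$ to one shortest path from $u$ to $v$, and weight $z_Z$ to the tree $Z$. Let $y_e$ be the total weight of those paths and trees that contain $e$. Then $(y,z)$ has cost $L^*$. It satisfies (P2), because the paths and trees end only at targets. For (P1), apply (\ref{eq:dual}) to $A=F\cap R$. Each path counted there contains an arc of $\partial F$, and so does each tree counted there that is not contained in $F$. Thus $(y,z)$ is a patrol plan, and $L_*\le L^*$.
\end{proof}

\subsection{Patrolling an Unfolding}

We need the $E$-patrolling strategy in a form that allows long circuits. The construction below combines two ideas of \cite{ABLP}: traversing arcs twice without reversing, and adding extra tours of the extremities. On a tree, we refer to it as the $E$-patrolling strategy.

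\begin{lemma}\label{lem:Epatrol}
Let $C$ be a network of girth at least $\alpha$. Some finite mixture of randomized periodic patrols intercepts every attack on $C$ with probability at least $\alpha/c(C)$.
\end{lemma}

\begin{proof}
If $\lambda(E(C))=\lambda(C)$, then $C$ is a tree. Use a depth-first tour, followed by a wait if its length is less than $\alpha$. This closed path has duration $c(C)$, which gives the bound.

Otherwise, let the {\em core} $C^0$ be what remains when all small sides are deleted. A small side contains no circuit, so its regular points belong to $E(C)$. Conversely, each point of $E(C)$ lies in a small side of a nearby point. Hence $\lambda(C^0)=\lambda(C)-\lambda(E(C))>0$. The core is closed, and it contains every circuit and every simple path between two of its points. So, after subdividing, $C$ consists of the network $C^0$ with a tree $B_v$ hanging at each of its nodes $v$, possibly $B_v=\{v\}$. If $v$ is a leaf of $C^0$ then $\lambda(B_v)\ge r$, since otherwise $v$ would lie in a small side.

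Order the arcs at each node of $C^0$ cyclically. The rule ``leave by the arc following the arc of arrival'' divides the directed arcs of $C^0$ into closed paths, which reverse only at leaves of $C^0$. Together they pass $k$ times through a node $v$ of degree $k$ in $C^0$. Fix a depth-first tour of $B_v$. Insert it at two of these passages if $k\ge2$, and twice in succession if $k=1$. The resulting closed paths have total length $2\lambda(C^0)+4\lambda(E(C))\le2c(C)$.

Mark two visits to each point $x$. If $x\in B_v$, mark its first visit in each of the two inserted tours. Otherwise, mark the two passages through $x$. When a closed path is repeated periodically, successive marked visits to $x$ are at least $\alpha$ apart. For $x\in B_v$ the gaps are the same as for $v$, so it suffices to check this for $x\in C^0$. Between the two visits, the patrol either makes a complete tour of $B_u$ at a leaf $u$ of $C^0$, which takes time at least $2r$, or returns to $x$ without reversing in $C^0$, and so traverses a circuit.

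Choose one of the closed paths with probability proportional to its length, and a uniformly random phase. A marked visit to $x$ falls in any given interval of length $\alpha$ with probability at least $2\alpha/(2c(C))$.
\end{proof}

\begin{definition}
An {\em $N$-fold unfolding} of $Q$ is a finite disjoint union of networks with a map to $Q$ that sends nodes to nodes and arcs isometrically onto arcs, such that distinct arcs at any node have distinct images and every target has exactly $N$ preimages. Its {\em cost} is the sum of the costs of its components.
\end{definition}

\begin{lemma}\label{lem:unfold}
If $Q$ has an $N$-fold unfolding of cost $\Gamma$, then a finite mixture of randomized periodic patrols on $Q$ intercepts every attack on $R$ with probability at least $N\alpha/\Gamma$.
\end{lemma}

\begin{proof}
A path without reversals in the unfolding maps to a path without reversals in $Q$, and a non-constant path of this kind that returns to its start contains a circuit. So each component has girth at least $\alpha$, and two preimages of a target in the same component are at distance at least $\alpha$.

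Choose a component $C$ with probability $c(C)/\Gamma$, patrol it as in Lemma~\ref{lem:Epatrol}, and take the image of this patrol in $Q$. Each preimage of a target is visited during $[t,t+\alpha]$ with probability at least $\alpha/\Gamma$. Two of them can both be visited only if the visits occur exactly at times $t$ and $t+\alpha$. This has probability zero, as the phase is uniform and the patrol never waits on a component of length at least $\alpha$. Hence the $N$ probabilities add.
\end{proof}

\subsection{From Patrol Plans to Unfoldings}\label{sec:round}

The next result is the main step in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:round}
For some $N\geq1$ there is an $N$-fold unfolding of cost at most $NL_*$. If $Q$ is a tree, there are disjoint subtrees of $Q$ covering $R$ with total cost at most $L_*$.
\end{proposition}

We begin with two facts about sides. If $p\ne p'$ both have sides, then the side of $p$ not containing $p'$ lies within the side of $p'$ containing $p$. Consequently, any two sides are nested, are disjoint, or together cover the network. The second fact is the following.

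\begin{lemma}\label{lem:shadow}
Let $Z$ be a non-empty closed connected subset of a network, and let $U$ be the set of regular points having a small side that contains $Z$. Then $\lambda(U)\le(r-\lambda(Z))^+$.
\end{lemma}

\begin{proof}
Let $U'\subseteq U$ be compact and non-empty, and choose $p\in U'$ farthest from $Z$. The side of $p$ containing $Z$ is small, and it also contains $U'-\{p\}$. Since $U'$ is disjoint from $Z$, we have $\lambda(U')+\lambda(Z)<r$. Take the supremum over $U'$.
\end{proof}

Fix a rational patrol plan $(y,z)$ of cost $L_*$. Call an arc $e$ a {\em link} if $y_e<1$. The components that remain when all links are deleted are {\em islands}. An island consisting of a single node that is not a target is a {\em junction}. Each end of a link is a {\em port} of the island containing it.

We shall keep the islands intact and open a random set of their ports. Let $\xi$ be a vector with an entry in $[0,1]$ for each port of an island $K$. For $D\subseteq K$, let $\xi(D)$ be the sum of the entries of the ports in $D$. We regard $y$ as such a vector, by giving each port the value of its link. If $K$ is not a junction, define
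\begin{equation}\label{eq:Phi}
\Phi_K(\xi)=\int_K\max_D\,(1-\xi(D))^+\,d\lambda(p)+(r-\lambda(K))^+\,(2-\xi(K))^+.
\end{equation}
Here $D$ ranges over the small sides of $p$ in $K$, and the maximum is $0$ if there are none. For a junction, put $\Phi_K=0$.

When $\xi$ indicates the open ports, $\Phi_K(\xi)$ will bound the cost that $K$ causes beyond its own length. The next two lemmas show that the plan pays for $\Phi_K(y)$, and that $y$ can be rounded at no extra expected cost.

\begin{lemma}\label{lem:budget}
For every island $K$,
\[
\lambda(K)+\Phi_K(y)\le\sum_{e\subseteq K}\lambda(e)y_e+\sum_{Z\subseteq K}(r-\lambda(Z))z_Z.
\]
\end{lemma}

\begin{proof}
We may assume $K$ is not a junction. Write $z(D)=\sum_{Z\subseteq D}z_Z$. Let $D$ be a small side of a point on an arc $e$ of $K$. The nodes and whole arcs in $D$ form a small subtree $F$, and every arc of $\partial F$ other than $e$ is a link. If $F$ contains a target, then (P1) gives $y_e+y(D)+z(D)\ge2$. If it does not, then applying (P2) at the nodes of $F$ in turn, moving away from $e$, gives $y(D)\ge y_e\ge1$. In both cases,
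\begin{equation}\label{eq:side}
(1-y(D))^+\le y_e-1+z(D).
\end{equation}
Similarly, if $\lambda(K)<r$ then
\begin{equation}\label{eq:whole}
(2-y(K))^+\le z(K).
\end{equation}
This follows from (P1) if $K$ contains a target. Otherwise $K$ contains an arc, and both sides $D$ of a point on it have $y(D)\ge1$.

For $Z\subseteq K$, let $U_Z$ be the set of points of $K$ having a small side that contains $Z$. Substituting (\ref{eq:side}) and (\ref{eq:whole}) in (\ref{eq:Phi}),
\[
\lambda(K)+\Phi_K(y)\le\sum_{e\subseteq K}\lambda(e)y_e+\sum_{Z\subseteq K}\big(\lambda(U_Z)+(r-\lambda(K))^+\big)z_Z.
\]
By Lemma~\ref{lem:shadow}, and since $U_Z$ is disjoint from $Z$, we have $\lambda(U_Z)\le\min\{r,\lambda(K)\}-\lambda(Z)$. So the coefficient of $z_Z$ is at most $r-\lambda(Z)$.
\end{proof}

\begin{lemma}\label{lem:ports}
For every island $K$ there is a random $0$--$1$ vector $X$ on its ports, taking its values with rational probabilities, such that $\mathbb EX=y$ and $\mathbb E\,\Phi_K(X)=\Phi_K(y)$. If $K$ is a junction, we can also ensure that $X(K)$ is never equal to $1$.
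\end{lemma}

\begin{proof}
For a junction we use systematic sampling \citep{Madow}. Let $s=\min\{1,y(K)/2\}$. Every port has value at most $s$, by (P2) and the definition of a link. Represent the ports by consecutive half-open intervals, of lengths equal to their values, filling $[0,y(K))$. With probability $1-s$ select no port. Otherwise choose $\theta$ uniformly in $[0,s)$, and select the ports whose intervals meet $\theta+s\mathbb Z$. This selects at least two ports. Overall, each port is selected with probability equal to its value.

Now suppose $K$ is not a junction. Then $\Phi_K$ is a non-negative combination of finitely many terms, each a maximum of at most three affine functions. For each term, fix an affine function attaining the maximum at $y$. Let $\Pi$ be the polytope of vectors in the unit cube at which all the chosen functions still attain their maxima. Then $y\in\Pi$ and $\Phi_K$ is affine on $\Pi$. It suffices to prove that every vertex of $\Pi$ is a $0$--$1$ vector, since the rational point $y$ is then a rational convex combination of these vertices.

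Let $\xi\in\Pi$ have a fractional entry. We find a non-zero perturbation of its fractional entries that preserves every tie for a maximum at $\xi$. Small multiples of this perturbation, of either sign, stay in $\Pi$, so $\xi$ is not a vertex. The possible ties are:
\begin{enumerate}
\item[(a)] $\xi(D)=1$, where $D$ is a small side of a point whose other side $D'$ is either not small or has $\xi(D')\ge1$;
\item[(b)] $\xi(D)=\xi(D')\le1$, where $D$ and $D'$ are the two sides of a point and both are small;
\item[(c)] $\xi(K)=2$.
\end{enumerate}
Ports with entry $0$ will not be perturbed, and we ignore them from now on.

{\em Case 1: $\xi(K)\ge2$.} A tie of type (b) is then implied by two ties of type (a). Consider two sides $D_1,D_2$ with $\xi(D_1)=\xi(D_2)=1$. If they are nested, they contain the same ports. If they cover $K$, then $\xi(D_1\cap D_2)=2-\xi(K)\le0$. So in all cases their sets of ports are equal or disjoint.

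If such a side contains a fractional entry, it contains two, and moving mass between them preserves all ties. Otherwise only (c) can involve a fractional entry. If (c) holds, there are two fractional entries, and we move mass between them. If it does not, we perturb one fractional entry.

{\em Case 2: $\xi(K)<2$.} Now (c) does not occur, and in (a) the side $D'$ is not small. Two sides occurring as $D$ in (a) cannot be disjoint. Nor can they cover $K$, since the side opposite one of them would lie within the other and be small. So they are nested and contain the same ports. Thus all ties of type (a) give the same equation.

Any two points giving ties of type (b) have a pair of nested sides, each of mass $\xi(K)/2$. So all ties of type (b) also give the same equation.

The two types cannot both occur. Suppose $p$ gives a tie of type (a) with side $D$, and $p'$ gives a tie of type (b). The side of $p$ not containing $p'$ lies within a side of $p'$. It is therefore small, so it is $D$. But then $1=\xi(D)\le\xi(K)/2<1$.

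Hence there is at most one equation to preserve. It has coefficients in $\{0,1,-1\}$ and an integer right-hand side. If it involves a fractional entry, it involves two, and we perturb them together. Otherwise we perturb any fractional entry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $N$ be a common denominator of the probabilities in Lemma~\ref{lem:ports} for all islands. For each island $K$ and each $0$--$1$ vector $\xi$, take $N\Pr(X=\xi)$ copies of $K$, and declare the ports with entry $1$ {\em open} in these copies. We call the copies {\em pieces}, and say that such a piece has {\em charge} $\Phi_K(\xi)$.

Each of the two ports of a link $e$ is open in exactly $Ny_e$ pieces. Match these two collections arbitrarily, and join each matched pair of ports by a copy of $e$. Discard the copies of junctions with no open port. The result is an $N$-fold unfolding. We claim that each of its components $C$ satisfies
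\begin{equation}\label{eq:charge}
c(C)\le\lambda(C)+\Phi(C),
\end{equation}
where $\Phi(C)$ is the total charge of its pieces. Recall that $C$ has girth at least $\alpha$, and that a piece with exactly one open port is not a copy of a junction.

We first show that $\lambda(E(C))\le\Phi(C)$. Let $p$ have a small side $D$ in $C$. If $D$ meets no link, then $D$ is a small side of $p$ within a piece, and it has no open port. The length of the set of such points $p$ is bounded by the sum of the integrals in (\ref{eq:Phi}).

Suppose instead that $D$ meets a link. In the tree $D\cup\{p\}$, take a link whose far end is as far as possible from $p$. The piece $K$ at that end lies in $D$ and has exactly one open port. By Lemma~\ref{lem:shadow}, the points of $C$ having a small side that contains $K$ have total length at most $(r-\lambda(K))^+$. This is the last term in the charge of $K$. Summing over the pieces gives $\lambda(E(C))\le\Phi(C)$.

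To prove (\ref{eq:charge}) it remains to show that $\lambda(C)+\Phi(C)\ge\alpha$. This is clear if $\lambda(C)\ge\alpha$. If $r\le\lambda(C)<\alpha$, then $C$ is a tree in which every regular point has a small side, so $\lambda(C)+\lambda(E(C))=2\lambda(C)\ge\alpha$. Finally let $\lambda(C)<r$. If the tree $C$ is a single piece, then it has no open port and $\Phi(C)=\lambda(C)+2(r-\lambda(C))$, as required. Otherwise it has two pieces with exactly one open port, and for each of them length plus charge is at least $r$.

Summing (\ref{eq:charge}) and using Lemmas~\ref{lem:ports} and~\ref{lem:budget}, the cost of the unfolding is at most
\[
N\sum_{\text{links }e}\lambda(e)y_e+N\sum_{\text{islands }K}\big(\lambda(K)+\Phi_K(y)\big)\le NL_*.
\]

If $Q$ is a tree, then its islands and links form a tree. Number the copies of one island $1,\dots,N$, and work outwards. On crossing a link, number the copies of the next island so that the link is open in copies with the same numbers at its two ends, and match equal numbers. The unfolding then splits into $N$ layers, each a subforest of $Q$ covering $R$. The cheapest layer has cost at most $L_*$.
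\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Attacks No Longer than the Girth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:attack} and Lemma~\ref{lem:Epatrol} give $L\le c(Q)<\infty$. By Proposition~\ref{prop:attack}, a moat system of weight close to $L$ and a large $T$ hold the payoff below $\alpha/L+\varepsilon$.

Suppose $R$ is finite. By Proposition~\ref{prop:round} and Lemma~\ref{lem:unfold}, a finite mixture of randomized periodic patrols guarantees $\alpha/L_*$. Hence $L\le L_*$. The proof of Lemma~\ref{lem:dual} gives $L_*\le L^*\le L$, together with a moat system of weight $L^*$. So the three numbers are equal, and the theorem holds for finite $R$.

For general $R$, give the set of patrols the topology of uniform convergence on bounded intervals, as in \cite{Garrec}. It is compact and metrizable, so the set of mixed strategies is weakly compact. The patrols intercepting a given attack form a closed set. Therefore the mixed strategies intercepting that attack with probability at least $\alpha/L$ also form a closed set. Any finitely many of these sets have a common member, by the finite case, since $L(Q,R',\alpha)\le L$ for $R'\subseteq R$. By compactness they all have a common member, and it is optimal.
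\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Given any cover, choose $C_i$ with probability proportional to $c(C_i)$ and apply Lemma~\ref{lem:Epatrol}. This guarantees $\alpha/\sum_ic(C_i)$, so $\sum_ic(C_i)\ge L$. It remains to find a cover of cost at most $L$. For finite $R$, Proposition~\ref{prop:round} provides one.

For general $R$, take increasing finite sets $R_n\subseteq R$ whose union is dense in $R$, and a cover of each $R_n$ of cost at most $L$. Each cover has at most $L/\alpha$ members. Passing to a subsequence, we may assume that the covers have the same size and that their $i$th members $C_i^n$ converge in the Hausdorff metric to a closed subtree $C_i$. The $C_i$ cover $R$, and the length of the symmetric difference of $C_i^n$ and $C_i$ tends to $0$. Smallness is a strict inequality, so almost every point of $E(C_i)$ lies in $E(C_i^n)$ for all large $n$. By Fatou's lemma, $c(C_i)\le\liminf_nc(C_i^n)$, and so $\sum_ic(C_i)\le L$.
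\end{proof}

\subsection{Longer Attacks}

The hypothesis $\alpha\le g$ cannot be replaced by $\alpha\le(1+\varepsilon)g$ for any $\varepsilon>0$. Let $R=Q$ consist of two nodes joined by three unit arcs, so that $g=2$, and let $2<\alpha\le3$. \cite{Garrec} showed that the value is at most $1-(4-\alpha)^2/12$, which is less than $\alpha/3$.

However, $L\le3$. To see this, take a moat system and put $R'=\bigcup\mathcal M$. If $R'\in\mathcal M$, the weight is at most $\alpha$ by (M2), so assume otherwise. Summing (M1) around a circuit shows that the sets separating some two points of $R'$ on that circuit have total width at most $1$. If $R'$ lies on one circuit, the weight is therefore at most $2$. If not, $R'$ meets the interior of every arc. Each set is then counted for at least two of the three circuits, so the weight is at most $3$.

The formula is nevertheless never far from the truth.

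\begin{proposition}
For every network, target set and $\alpha>0$, the Attacker can hold the payoff below $\alpha/L+\varepsilon$ for any $\varepsilon>0$, and the Patroller can guarantee $\alpha/(2L)$.
\end{proposition}

\begin{proof}
The first claim follows from Proposition~\ref{prop:attack}. For the second we may assume $R$ is finite, by the compactness argument above. We use the moat-growing method of \cite{GW}.

Start with each target as a cluster and all widths zero. Put $W(A)=\sum_{B\subseteq A}w_B$, and call a cluster $A$ {\em active} if $W(A)<r$. Increase the widths of the active clusters at unit rate. Whenever (M1) is tight for targets in two different clusters, at least one of them active, join these targets by a shortest path and merge the clusters. Stop when no cluster is active. The sets of positive width form a moat system.

A path added at time $t$ has length at most $2t$, and each merger reduces the number of active clusters. For a final cluster $A$, the quantity $W(A)$ is the time integral of the number of active clusters inside $A$. So the paths joining $A$ have total length at most $2W(A)$, and $A$ can be toured with period $4W(A)\ge\alpha$. Choose $A$ with probability proportional to $W(A)$, and a uniformly random phase. This guarantees $\alpha/(4\sum_Bw_B)\ge\alpha/(2L)$.
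\end{proof}

\section{Solving the Discrete Game}\label{sec:discrete}

In the game of \cite{AMP}, the Patroller occupies a node of a connected simple graph $G$ in each period, and either stays or moves to a neighbor between periods. The Attacker chooses a node and $m$ consecutive periods, and loses if she is at that node in one of them. Let $V$ be the value when the periods are $1,2,\dots$. For $T\ge m$, let $V^o(T)$ be the value of the {\em one-off} game on periods $1,\dots,T$, and $V^p(T)$ the value of the {\em periodic} game, in which patrols must have period $T$.

We regard $G$ as a network with unit arcs, take $R$ to be its set of nodes, and put $\alpha=m$.

\begin{theorem}\label{thm:discrete}
Suppose $G$ has no cycle of length less than $m$.
\begin{enumerate}
\item[(i)] $V=m/L$. Also $V^p(T)=V$ for all multiples $T$ of some integer $T_0$, and
\[
V\le V^o(T)\le\Big(1+\frac{2m}{T-m+1}\Big)V.
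\]
\item[(ii)] If $G$ is a tree, then $L$ is the minimum, over spanning forests of $G$, of the total cost of the components.
\item[(iii)] The number $L$ and a moat system of weight $L$ can be computed in polynomial time. If $G$ is a tree, so can a minimizing forest.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take the optimal mixture of randomized periodic patrols constructed above, extended periodically to negative times. In period $k$, let the discrete Patroller occupy the last node visited at or before time $k$. At most one node is visited during $(k-1,k]$, so this is a legal walk. It intercepts an attack at $u$ in periods $t,\dots,t+m-1$ whenever the continuous patrol visits $u$ during $(t-1,t+m-1]$. The phase is uniform, so omitting the endpoint $t-1$ does not change the probability, which is at least $m/L$. All closed paths in the construction have rational durations, so the walks have a common period $T_0\ge m$. This proves the lower bounds.

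Conversely, interpolate a discrete walk to a continuous patrol. If the walk intercepts the discrete attack at $u$ starting in period $\lceil t\rceil$, then the patrol intercepts the continuous attack at $u$ starting at time $t$. So Proposition~\ref{prop:attack}, with parameter $T-m+1$, gives the upper bound on $V^o(T)$. Letting $T\to\infty$ gives $V\le m/L$. Finally $V^p(T)\le V$, since periodic walks are available in the unbounded game.

Part (ii) follows from Proposition~\ref{prop:round} and Theorem~\ref{thm:tree}, as no subdivision of $G$ is needed.

For (iii), note that $\mathcal Z$ now consists of all subtrees with fewer than $m/2$ arcs. By the girth assumption, these are induced subgraphs, and a non-empty intersection of two of them is a subtree. Constraint (\ref{lp1}) need only be imposed on adjacent nodes. Hence, if $A\in\mathcal A$ induces a disconnected subgraph, moving its width to one component preserves feasibility and reduces $\sum_A|A|w_A$. So an optimal solution minimizing this sum is supported on $\mathcal Z$. By the proof of Lemma~\ref{lem:dual}, any such solution is a moat system of weight $L$.

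Let $\chi_Z$ be the incidence vector of the nodes and arcs of $Z$, and put $\pi=\sum_{Z\in\mathcal Z}w_Z\chi_Z$. A subtree has one more node than it has arcs. Therefore the objective is $2(\sum_v\pi_v-\sum_e\pi_e)$, the secondary objective is $\sum_v\pi_v$, and the constraints become
\[
\pi_u+\pi_v-2\pi_{uv}\le1\quad(uv\text{ an arc}),\qquad\quad\sum_{v\in Z}\pi_v-\sum_{e\in Z}\pi_e\le r\quad(Z\in\mathcal Z).
\]
If $G$ has $n$ nodes, then (\ref{lp2}) implies $\sum_Zw_Z\le rn$. So we may let $\pi$ range over the convex hull $P$ of $0$ and the vectors $rn\chi_Z$.

Any linear function of $\chi_Z$ can be maximized over $\mathcal Z$ in polynomial time. Indeed, the paths with fewer than $m/2$ arcs from a node $v$ form a tree. The best subtree of each size containing $v$ is then found by the usual dynamic program, adding one child at a time. This lets us optimize over $P$, and also find a violated constraint for $Z\in\mathcal Z$ if there is one.

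For rational polytopes whose vertices have polynomial encoding length, polynomial-time optimization and separation are equivalent, and either allows a given point to be written as a convex combination of vertices in polynomial time \citep[Chapter 6]{GLS}. So we can separate over $P$, optimize the two objectives in turn subject to the constraints, and recover $w$ from $\pi$.

Finally, by (ii), some minimizing forest of a tree omits a given arc exactly when the values of $L$ for the two resulting trees add up to $L$. Deleting such arcs one at a time, for as long as possible, leaves a minimizing forest.
\end{proof}

For $m=2$, the program (\ref{lp0})--(\ref{lp2}) gives twice the fractional independence number, in agreement with \cite{ALP}. For $m=3$ the theorem applies to every graph, and for $m=4$ to every triangle-free graph.

The theorem also explains the case distinctions that arise on the line. A path with $j$ nodes has cost
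\[
c_j=\max\big\{m,\ \min\{2(j-1),\ j-1+m\}\big\}.
\]
The excess $c_j-j$ lies between $\lceil m/2\rceil-1$ and $m-1$. For even $m$, the lower bound is attained only at $j=m/2+1$. So for $m\ge3$, cutting a line of $n$ nodes helps only if $m$ is even and $n=m+2$, in which case $V=1/2$. In all other cases with $m\ge3$ we have $V=m/c_n$. These values agree with the solution of \cite{border}.

\section{Conclusion}\label{sec:conclusion}

When the attack duration is at most the girth, the patrolling game with any target set reduces to packing moats, and on trees this is equivalent to finding a cheapest cover by subtrees. In particular, the discrete and continuous games on trees are governed by the same cost function.

Several questions remain. We have not determined the exact value of the discrete game for every finite horizon or period. Our polynomial-time algorithm is for the discrete game, and we do not know the complexity of computing $L$ for general arc lengths, even on trees. For attacks longer than the girth, it would be interesting to know whether the factor of two can be improved. Patrol plans resemble solutions of the subtour relaxation of the traveling salesman problem, so techniques developed for that problem may help.

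\end{document}
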